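# Chained to Disagree: The Exact Worth of Each Additional Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

A disagreement certificate bounds the risk of a model by the certified risk of one surrogate plus the disagreement between the two. We determine how far such certificates can be improved. Suppose that withholding $k$ of the $n$ training examples changes an expected fraction at most $(k/n)^\alpha$ of a learner's predictions. For $\alpha=1/2$, the smallest worst-case slack attainable with $L$ random coresets has order $n^{-1/(3+1/(2^L-1))}$, uniformly in $L$. One surrogate gives $n^{-1/4}$, two give $n^{-3/10}$, and about $\log_2\log n$ give $n^{-1/3}$. No generalization bound of any kind beats $n^{-1/3}$, even if it knows the training algorithm and the input distribution. We also give the exponents for other values of $\alpha$ and the optimal dependence on the confidence level.

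## 1 Introduction

A model trained on all available labels leaves no test set behind. Bazinet, Zantedeschi and Germain (2026) certify such a *target* indirectly: they bound the risk of a *surrogate* and add its disagreement with the target, measured on unlabeled inputs. They try surrogates from sample compression, model compression and PAC-Bayes theory. The simplest choice wins: retrain on a random coreset and test on the remaining examples.

This certificate pays twice. Testing on $k$ withheld examples costs $k^{-1/2}$, and withholding them moves the surrogate away from the target. If the disagreement is $\sqrt{k/n}$, the best compromise leaves a slack of $n^{-1/4}$. This loss could come from the triangle inequality, from having only one surrogate, or from the certification problem itself. We separate the three.

* **The triangle inequality is not the cause.** No way of processing one random-coreset surrogate has a better worst-case rate.
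* **More surrogates improve the rate polynomially.** A chain of nested coresets is valid for every training algorithm and has the best exponent for each number of surrogates.
* **Part of the loss is inherent.** For disagreement $\sqrt{k/n}$, the chain stops improving at $n^{-1/3}$, and no other bound goes further.

| Number of surrogates | General $\alpha$ | $\alpha=1/2$ | $\alpha=1$ |
|---|---|---|---|
| 1 (certificate of Bazinet et al.) | $\alpha/(1+2\alpha)$ | 1/4 | 1/3 |
| 2 | $\gamma_2$ | 3/10 | 2/5 |
| 3 | $\gamma_3$ | 7/22 | 3/7 |
| limit | $\alpha/(1+\alpha)$ | 1/3 | 1/2 |

*Table 1: Exponent $\gamma$ of the optimal slack $n^{-\gamma}$, defined in (1). For $\alpha\ge1/2$, the last row limits every generalization bound.*

Section 3 states the results, Section 4 applies them to two classical learners, and Appendix B contains the proofs.

## 2 Background and Notation

Let $S=((x_i,y_i))_{i=1}^n$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ with input marginal $\mu$. The set $\mathcal X$ is infinite and $\mathcal Y$ is finite. Let $U\sim\mu^m$ be independent of $S$. For a loss $\ell$ with values in $[0,1]$, the risk is $R(h)=\mathbb E\,\ell(h(x),y)$. We measure disagreement by
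$$\rho(f,h;x)=\max_{y}|\ell(f(x),y)-\ell(h(x),y)|,\qquad d(f,h)=\mathbb E_{x\sim\mu}\,\rho(f,h;x).$$
This pseudometric needs no labels and satisfies $|R(f)-R(h)|\le d(f,h)$. For the zero-one loss it equals $\mathbb P(f(x)\ne h(x))$.

A learner $A$ maps finite sequences of examples to predictors, and the target is $f=A(S)$. A learner is *symmetric* if it ignores the order of its examples. Throughout,
$$\delta\le 1/64,\qquad t=\ln(1/\delta),\qquad u=t/n\le 1/6 .$$

**Definition 1.** A *certificate* for $A$ is a possibly randomized function $B$ of $S$ and $\mu$. It is *valid* on $\mathcal D$ if $\mathbb P(R(f)>B)\le\delta$. Its *slack* is $\mathbb E\,(B-R(f))_+$.

Our lower bounds hold even though $B$ knows $\mu$. Our upper bounds access $\mu$ only through $U$.

### 2.1 Random Coreset Surrogates

Let $\overline{\mathrm{Bin}}(j,k,\delta)$ be the largest $p$ with $\mathbb P(\mathrm{Binomial}(k,p)\le j)\ge\delta$.

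**Theorem 2** (Bazinet et al., 2026, for a random coreset). *Consider the zero-one loss. Let $h$ be trained without the last $k$ examples. Let $e$ count its errors on them, and let $j$ count its disagreements with $f$ on $U$. With probability at least $1-\delta$,*
$$R(f)\le\overline{\mathrm{Bin}}(e,k,\delta/2)+\overline{\mathrm{Bin}}(j,m,\delta/2).$$

Earlier bounds of this form appear in Kääriäinen (2005) and in the withhold-and-gap method analyzed by Bax and Le (2015).

### 2.2 Stability Theory

The tightness of Theorem 2 depends on how fast predictions change as data are withheld.

**Definition 3.** For $1\le k\le n$, let $\Delta(k)=\mathbb E\,d\big(A(S),A(S_{1:n-k})\big)$. For $\alpha\in(0,1]$, the pair $(A,\mathcal D)$ is *$\alpha$-stable* if $\Delta(k)\le(k/n)^\alpha$ for all $k$.

Theorem 2 has slack $O(\sqrt{t/k}+\Delta(k)+t/m)$. For an $\alpha$-stable pair and the best $k$, this is $O(u^{\alpha/(1+2\alpha)}+t/m)$.

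The quantity $\Delta(1)$ is the classical hypothesis stability. For symmetric learners, it bounds the root mean squared error of leave-one-out by $O(\sqrt{\Delta(1)+1/n})$ (Rogers and Wagner, 1978; Devroye and Wagner, 1979). For $\alpha=1/2$ this is again $n^{-1/4}$. Those guarantees assume stability. Here it affects only tightness, never validity.

### 2.3 Other Theoretical Frameworks

The closest upper bounds are those of Bax, Weng and Tian (2015). Using the locality of nearest-neighbor rules and inclusion–exclusion, they obtain the exponents in the last column of Table 1 for those rules.

The ingredients of our chain are known. Testing each model on examples it has not yet seen is progressive validation (Blum, Kalai and Langford, 1999). Telescoping losses along nested samples underlies recursive PAC-Bayes (Wu et al., 2024). Spending fewer samples on smaller differences is the principle of multilevel Monte Carlo (Giles, 2008). Balachandran (2026) exploits small disagreement to save labels when comparing two given models.

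Among lower bounds, Luo and Barber (2024) limit black-box tests of an algorithm's expected risk. Gastpar et al. (2024) use linear functions over finite fields to build learners whose risk cannot be estimated. We borrow that device and must make it compatible with stability. To our knowledge, the optimal trade-off in the number of surrogates and the matching limit for arbitrary certificates are new.

## 3 Optimal Disagreement-Based Bounds

Let $\sigma_0=0$ and $\sigma_{l}=1+\sigma_{l-1}/\alpha$, so that $\sigma_L=1+\alpha^{-1}+\dots+\alpha^{-(L-1)}$. The exponents are
$$\frac1{\gamma_L}=1+\frac1\alpha+\frac1{\sigma_L},\qquad \gamma_\infty=\frac{\alpha}{1+\alpha}.\tag{1}$$

**Bound sketch.** *Let $h_1,\dots,h_L$ be trained on shorter and shorter prefixes of $S$. Then*
$$R(f)\le d(f,h_1)+\sum_{l<L}\big[R(h_l)-R(h_{l+1})\big]+R(h_L).$$

Only the first disagreement is paid in full. Each bracket is estimated on withheld examples, with a variance bounded by a disagreement that can be measured on $U$. This allows $h_1$ to withhold far fewer examples than a test of its own risk would require.

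### 3.1 Disagreement Along a Chain

Fix $0=k_0<k_1<\dots<k_L\le n$. The block $I_l=\{n-k_l+1,\dots,n-k_{l-1}\}$ has size $b_l=k_l-k_{l-1}$. Let $h_{L+1}$ be a formal predictor whose loss is identically zero. For $\lambda>0$, define
$$\widehat R=\sum_{l=1}^L\frac1{b_l}\sum_{i\in I_l}\big[\ell(h_l(x_i),y_i)-\ell(h_{l+1}(x_i),y_i)\big],$$
$$g(x)=\rho(f,h_1;x)+\sum_{l=1}^L\frac{\lambda}{b_l}\,\rho(h_l,h_{l+1};x),\qquad G=1+\sum_{l=1}^L\frac\lambda{b_l}.$$
Let $\hat g$ be the average of $g$ over $U$. With $\mathrm{kl}$ the binary relative entropy, write $\mathrm{kl}^{-1}(q,c)=\sup\{p:\mathrm{kl}(q,p)\le c\}$.

**Theorem 4.** *Let $f$ be any function of $S$, and let each $h_l$ be any function of $S_{1:n-k_l}$. For fixed $0<\lambda\le\min_l b_l$, with probability at least $1-\delta$,*
$$R(f)\le\widehat R+\frac{\ln(2/\delta)}{\lambda}+G\,\mathrm{kl}^{-1}\!\Big(\frac{\hat g}{G},\frac{\ln(2/\delta)}{m}\Big).$$

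The target is not modified, and the disagreement set needs no labels for any bounded loss. Suitable block sizes give the rates of Table 1.

**Theorem 5.** *Let $\Lambda=\min\{L,1/(1-\alpha)\}$ and suppose $u^{\gamma_L}\le1/8$. One can choose $\lambda$ and at most $L$ blocks, depending only on $(n,\delta,\alpha,L)$, so that Theorem 4 with $h_l=A(S_{1:n-k_l})$ has slack at most*
$$100\sqrt{\Lambda}\;u^{\gamma_L}+12\,t/m$$
*on every $\alpha$-stable pair.*

If $u^{\gamma_L}>1/8$, the trivial certificate $B=1$ meets the same bound.

### 3.2 A Lower Bound for Random Coresets

**Definition 6.** An *$L$-coreset certificate* fixes nonempty sets $T_1,\dots,T_L\subseteq\{1,\dots,n\}$. It receives $S$, $\mu$, the target $A(S)$, and the $L$ predictors obtained by running $A$ without the examples in each $T_l$. It has no other access to $A$, and it must be valid for every $A$ and every $\mathcal D$. Let $\mathrm{Opt}_L$ be the infimum, over such certificates, of the worst slack on an $\alpha$-stable pair.

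The sets need not be nested, so $L$-fold cross-validation is included. The certificate may compute anything from what it receives, such as a PAC-Bayes prior built from a surrogate, a compressed model, or a model distilled from the target.

The next lemma shows that every gap between the sizes $|T_l|$ has a cost.

**Lemma 7.** *Consider binary labels, the zero-one loss and any $L$-coreset certificate. Let $\kappa\in\{1,\dots,n+1\}$, $r\in(0,1]$ and $K=\sum_{l:|T_l|<\kappa}|T_l|$. There are a symmetric learner and a distribution, with $\Delta(k)\le k/n$ for $k<\kappa$ and $\Delta(k)\le r$ for all $k$, on which the slack is at least*
$$\tfrac1{18}\min\big\{r,\sqrt{rt/K}\big\}.$$

Take $\kappa=1$, so that $K=0$ and the minimum is $r$. If any retraining may change a fraction $r$ of the predictions, then no number of random coresets brings the worst-case slack below $r/18$. Applying the lemma at every size gives the following.

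**Theorem 8.** *For binary labels and the zero-one loss, every $\alpha\in(0,1]$ and every $L\geq 1$,*
$$\mathrm{Opt}_L\ge\tfrac1{18}\min\big\{(u/2)^{\gamma_L},\,2^{-\sigma_L}\big\}.$$

For fixed $L$ and $\delta$ and large $n$, the first term is the smaller. So $\gamma_L$ is the optimal exponent for every $\alpha$, and Theorem 2 is rate-optimal for $L=1$.

### 3.3 A Lower Bound for All Certificates

Theorem 8 leaves room for data-dependent coresets, unlimited retraining, and bounds tailored to the learner. The next result covers all of these.

**Theorem 9.** *Let $\alpha\in[1/2,1]$, with binary labels and the zero-one loss. For every $n$ and $\delta$, there are a symmetric learner $A$ and a marginal $\mu$ such that:*

1. *$(A,\mathcal D)$ is $\alpha$-stable for every $\mathcal D$ with marginal $\mu$;*
2. *every certificate for $A$ that is valid on all these distributions has slack at least $u^{\gamma_\infty}/1600$ on one of them.*

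*For $\alpha\in(0,1/2)$, the same holds with a larger finite label set and a suitable $\{0,1\}$-valued loss.*

The learner fits a linear rule on a region only when that region holds exactly as many examples as the rule has unknowns. No example is then left to check the fit. With $q$ unknowns, this coincidence has probability about $q^{-1/2}$, so we provide about $t\sqrt q$ regions. The condition $\alpha\ge1/2$ lets them fit side by side.

**Corollary 10.** *For binary labels, the zero-one loss, $\alpha\in[1/2,1]$ and every $L\ge1$,*
$$\tfrac1{2300}\,u^{\gamma_L}\le\mathrm{Opt}_L\le100\sqrt{\Lambda}\;u^{\gamma_L}.$$

For fixed $\alpha<1$, the constants do not depend on $L$, $n$ or $\delta$. Moreover,
$$u^{\gamma_L}/u^{\gamma_\infty}=\exp\big(\gamma_L\gamma_\infty\ln(1/u)/\sigma_L\big).$$
Hence $\log_{1/\alpha}\ln(1/u)\pm O(1)$ random coresets are necessary and sufficient to come within a constant factor of the best worst-case slack of any certificate.

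## 4 Examples

**Nearest neighbor.** Break ties toward the smallest index. Removing the last $k$ examples changes a prediction only if one of them is strictly closer than all the remaining examples. By exchangeability, $\Delta(k)\le k/n$. The rule is therefore $1$-stable on every distribution.

**Nearest mean.** Let $y=\pm1$ and $x\mid y\sim\mathcal N(y\xi,\Sigma)$ with $\Sigma\succ0$, in any dimension. Let $f(x)=\operatorname{sign}\sum_iy_i\langle x_i,x\rangle$.

For fixed $x\neq0$, the partial sums, after scaling, form a Gaussian walk $W_j$ with unit-variance steps. Let $k<n$ and $c=\sqrt{(n-k)/(nk)}$. Given $W_n=w$, the sign of $W_{n-k}$ differs from that of $w$ with probability $\Phi(-c|w|)$, where $\Phi$ is the normal distribution function. The density of $W_n$ is at most $(2\pi n)^{-1/2}$. Integrating over $w$ gives
$$\Delta(k)\le\min\Big\{\tfrac12,\ \tfrac1\pi\sqrt{k/(n-k)}\Big\}\le\sqrt{k/n}.$$
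The rule is thus $1/2$-stable. At fixed confidence, Theorem 5 certifies it with slack $O(n^{-1/3})$, using $O(\log\log n)$ retrainings and $n^{1/3}$ unlabeled points.

## 5 Conclusion

The random-coreset certificate of Bazinet et al. makes rate-optimal use of one surrogate. Further surrogates improve it polynomially. For $1/2\le\alpha<1$, a doubly logarithmic number of them reaches the worst-case limit for all generalization bounds.

Two gaps remain. At $\alpha=1$, our bounds differ by a factor $O(\sqrt L)$, which is $O(\sqrt{\log n})$ at the best $L$. For $\alpha<1/2$, the lower bound against all certificates uses a loss other than the binary zero-one loss. Our constants are not optimized and we report no experiments. Whether deep networks, perhaps with shared seeds or warm starts, are stable enough to benefit is an empirical question.

## A Theoretical Results From the Literature

**Fact S1** (Hoeffding, 1963). If $\hat p$ is the average of $m$ i.i.d. variables in $[0,1]$ with mean $p$, then $p\le\mathrm{kl}^{-1}(\hat p,\ln(1/\delta)/m)$ with probability at least $1-\delta$.

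**Fact S2** (standard). For $p\ge q$, $\mathrm{kl}(q,p)\ge(p-q)^2/(2p)$, and hence $\mathrm{kl}^{-1}(q,c)\le2q+2c$. For laws $P,P'$ and an event $E$, data processing gives
$$P(E)\ln\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\ln2 .$$

**Fact S3** (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). For integers $0<q<n$, the probability $\psi(n,q)=\mathbb P(\mathrm{Binomial}(n,q/n)=q)$ satisfies
$$\sqrt{\frac n{8q(n-q)}}\le\psi(n,q)\le\sqrt{\frac n{2\pi q(n-q)}} .$$

## B Proofs of the Main Results

### B.1 Proof of Theorem 4

For $i\in I_l$, let $X_i=\ell(h_l(x_i),y_i)-\ell(h_{l+1}(x_i),y_i)\in[-1,1]$. Both predictors are determined by $S_{1:i-1}$. Conditionally on $S_{1:i-1}$, the variable $X_i$ therefore has mean $R(h_l)-R(h_{l+1})$ and second moment at most $d(h_l,h_{l+1})$.

Put $a=\lambda/b_l\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\big[e^{-aX_i}\mid S_{1:i-1}\big]\le\exp\big(-a[R(h_l)-R(h_{l+1})]+a^2d(h_l,h_{l+1})\big).$$
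Applying this successively over $i$ and telescoping the means gives
$$\mathbb E\exp\Big(\lambda\big(R(h_1)-\widehat R\big)-\lambda^2\sum_l\frac{d(h_l,h_{l+1})}{b_l}\Big)\le1 .$$
By Markov's inequality and $R(f)\le R(h_1)+d(f,h_1)$, with probability at least $1-\delta/2$,
$$R(f)\le\widehat R+\frac{\ln(2/\delta)}\lambda+\mathbb E_{x\sim\mu}\,g(x).$$
Given $S$, the function $g/G$ is fixed and takes values in $[0,1]$. Fact S1 at level $\delta/2$ and a union bound finish the proof. ∎

### B.2 Proof of Theorem 5

**Slack for arbitrary blocks.** Let $V=\sum_l\mathbb E\,d(h_l,h_{l+1})/b_l$. By the conditional moments above, $\widehat R-R(h_1)$ is a sum of martingale differences with second moment at most $V$. Also $\mathbb E\hat g=\Delta(k_1)+\lambda V$ and $R(h_1)-R(f)\le d(f,h_1)$. Using Fact S2 and $\ln(2/\delta)\le2t$, the slack is at most
$$3\Delta(k_1)+\sqrt V+2\lambda V+\frac{2t}\lambda+\frac{4Gt}m.\tag{2}$$

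**Choice of blocks.** Put $\varepsilon=u^{\gamma_L}$ and $Q=\varepsilon^{-1/\sigma_L}\ge1$. By (1),
$$\varepsilon^{1+1/\alpha}=uQ,\qquad\varepsilon^2\ge u.\tag{3}$$
Let $\beta_l=2^lQ^{\sigma_l}t/\varepsilon$ and $b_l=\lceil\beta_l\rceil$. The $\beta_l$ exceed $1$ and at least double at each step, so $k_l\le4\beta_l$. By (3) and $\alpha(\sigma_l-1)=\sigma_{l-1}$,
$$(k_l/n)^\alpha\le\big(2^{l+2}Q^{\sigma_l-1}\varepsilon^{1/\alpha}\big)^\alpha=2^{\alpha(l+2)}Q^{\sigma_{l-1}}\varepsilon.\tag{4}$$

To fit the blocks into $S$, stop at the largest $L'\le L$ with $k_{L'-1}\le n/2$, and replace $k_{L'}$ by $\min\{k_{L'},n\}$. This preserves (4). There are three cases for the last block:

* If it was shortened, its size is at least $n/2$.
* If it was not shortened and $L'<L$, its size is at least $k_{L'}/4>n/8$.
* Otherwise its size is at least $\beta_L\ge t/\varepsilon^2$.

By (3), in every case $1/b_{L'}\le8\varepsilon^2/t$.

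**Variance.** For $l<L'$, the triangle inequality through $f$ and (4) give
$$\frac{\mathbb E\,d(h_l,h_{l+1})}{b_l}\le\frac{2(k_{l+1}/n)^\alpha}{\beta_l}\le16\cdot2^{-(1-\alpha)l}\,\frac{\varepsilon^2}t .$$
We have $\sum_{1\le l<L}2^{-(1-\alpha)l}\le\frac32\Lambda$. Adding the last block gives $V\le32\Lambda\varepsilon^2/t$.

Take $\lambda=t/(\varepsilon\sqrt\Lambda)$. Then $\lambda/b_l\le2^{-l}$ for $l<L'$, and $\lambda/b_{L'}\le8\varepsilon\le1$. So $\lambda$ is admissible and $G\le3$. Finally, $\Delta(k_1)\le8\varepsilon$ by (4), and $t\ge4$. Therefore (2) is at most $(24+3+64+2)\sqrt\Lambda\,\varepsilon+12t/m$. ∎

### B.3 Proof of Lemma 7

**Construction.** Let $\mu$ spread mass $r$ uniformly over a set $Z$ of $5n^2$ points. It puts the remaining mass on one further point, where the label and all predictions are $+1$.

For a pattern $P\in\{\pm1\}^Z$, the symmetric learner $A_P$ predicts as follows at $x\in Z$.

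* If it has seen $x$, it predicts the majority label at $x$, with ties going to $+1$.
* If it has not seen $x$ and has more than $n-\kappa$ examples, it predicts $P(x)$.
* Otherwise it predicts $+1$.

All disagreements lie in $Z$, so $\Delta(k)\le r$. Withholding $k<\kappa$ examples changes predictions only at their inputs, so in that case $\Delta(k)\le k/n$.

Let $\theta=\frac12\min\{1,\sqrt{t/(Kr)}\}$ and draw $P$ uniformly. We compare two laws. Under $\mathbb P_0$, labels on $Z$ are fair coins, so $R(f)=r/2$. Under $\mathbb P_1$, the label at $x\in Z$ has mean $-\theta P(x)$. Since $f$ equals $P$ at all but at most $n$ points of $Z$, under $\mathbb P_1$ we have
$$R(f)\ge\frac r2+\frac{\theta r}2\Big(1-\frac{2n}{|Z|}\Big)\ge\frac r2+\frac{\theta r}4 .$$
Let $E=\{B<r/2+\theta r/4\}$. Validity for each $P$ gives $\mathbb P_1(E)\le\delta$.

**What the certificate sees.** Let $F$ be the event that the sample inputs falling in $Z$ are distinct. It has the same probability under both laws, and this is at least $9/10$. Let $J$ be the union of the sets $T_l$ with $|T_l|<\kappa$, so $|J|\le K$.

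Every supplied predictor that uses $P$ was trained on all examples outside $J$. The certificate's input is therefore a function of $S$ and of the restriction of $P$ to $Z\setminus\{x_i:i\notin J\}$.

Condition on inputs satisfying $F$. The restriction of $P$ is uniform under both laws, and given it the labels are independent. For $i\notin J$ with $x_i\in Z$, the sign $P(x_i)$ is hidden, so $y_i$ is a fair coin under both laws. Each $i\in J$ with $x_i\in Z$ contributes relative entropy $\frac12\ln\frac1{1-\theta^2}\le\frac23\theta^2$.

Given $F$, the relative entropy of the certificate's input under $\mathbb P_0$ with respect to $\mathbb P_1$ is thus at most
$$\tfrac{10}9Kr\cdot\tfrac23\theta^2\le t/4 .$$
By Fact S2 and $t\ge\ln64$,
$$\mathbb P_0(E\mid F)\le\frac{t/4+\ln2}{t-\ln(10/9)}\le\frac12 .$$
The slack under $\mathbb P_0$, averaged over $P$, is at least $\frac9{10}\cdot\frac12\cdot\frac{\theta r}4\ge\frac1{18}\min\{r,\sqrt{rt/K}\}$. Some $P$ attains at least this average. ∎

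### B.4 Proof of Theorem 8

Fix an $L$-coreset certificate with worst slack $\varepsilon/18$ on $\alpha$-stable pairs. Sort the sizes of its sets as $k_1\le\dots\le k_L$, and put
$$K_j=k_1+\dots+k_j,\qquad z_j=\max\{1,\varepsilon K_j/t\},\qquad K_0=0 .$$

The pair in Lemma 7 is $\alpha$-stable whenever $r\le(\kappa/n)^\alpha$. If also $K\le K_j$, the lemma gives $\min\{r,\sqrt{rt/K_j}\}\le\varepsilon$, that is, $r\le\varepsilon z_j$.

Apply this with $\kappa=k_{j+1}$ and $r=(k_{j+1}/n)^\alpha$, and then with $\kappa=n+1$ and $r=1$. We obtain
$$k_{j+1}\le n(\varepsilon z_j)^{1/\alpha}\quad(0\le j<L),\qquad 1\le\varepsilon z_L .$$
Let $Q=\varepsilon^{1+1/\alpha}/u$. Since $z_j\ge1$,
$$z_{j+1}\le z_j+\varepsilon k_{j+1}/t\le z_j+Qz_j^{1/\alpha}\le(1+Q)z_j^{1/\alpha}.$$
Induction from $z_0=1$ gives $z_j\le(1+Q)^{\sigma_j}$, so $\varepsilon(1+Q)^{\sigma_L}\ge1$.

If $Q\le1$, this yields $\varepsilon\ge2^{-\sigma_L}$. If $Q>1$, it yields $2Q\varepsilon^{1/\sigma_L}\ge1$, which by (1) means $\varepsilon\ge(u/2)^{\gamma_L}$. ∎

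### B.5 Proof of Theorem 9

**Parameters.** Let $N_0=\lfloor\log_2(1/\delta)\rfloor-5\ge1$. Then $2^{N_0}\delta\le1/32$ and $t/5\le N_0\le n/4$. Set
$$q=\Big\lfloor\big(n/(4N_0)\big)^{1/(1+\alpha)}\Big\rfloor,\qquad p=\frac qn,\qquad\phi=\psi(n,q)\prod_{i=1}^q(1-2^{-i}).$$
Then $1\le q\le n/4$ and $4N_0q^{1+\alpha}\le n$. The product is the probability that $q$ uniform vectors of $\mathbb F_2^q$ are linearly independent, and it lies in $[1/4,1/2]$. Fact S3 gives $1/(12\sqrt q)\le\phi\le1/4$.

Let $M=\lfloor N_0/(4\phi)\rfloor$ and $\nu=M\phi$, so that $N_0/8\le\nu\le N_0/4$. Assume first that $\alpha\ge1/2$. Then $Mp\le3N_0q^{3/2}/n<1$.

**Construction.** An input is a triple $(c,v,s)$. The region $c$ takes each value in $\{1,\dots,M\}$ with probability $p$, and is $0$ otherwise. Independently, $(v,s)$ is uniform on $\mathbb F_2^q\times\mathbb F_2$. Labels lie in $\mathbb F_2$.

Call a region $c\ge1$ *critical* for a sample if it contains exactly $q$ examples and their vectors $v_i$ are linearly independent. A given region is critical for $S$ with probability $\phi$.

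On a critical region, the learner finds the unique $\hat a_c$ with $\langle\hat a_c,v_i\rangle+s_i=y_i$ for these examples, and predicts $\langle\hat a_c,v\rangle+s$. Elsewhere it predicts $0$. This learner is symmetric.

**Stability.** The predictors $A(S)$ and $A(S_{1:n-k})$ can differ on region $c$ only if one of the last $k$ examples falls in $c$, and $c$ is critical for $S$ or for $S_{1:n-k}$.

Given that $c$ is critical for $S$, its $q$ positions form a uniform subset of $\{1,\dots,n\}$. This case has probability at most $\phi\min\{1,kp\}$.

The probability $\mathbb P(\mathrm{Binomial}(j,p)=q)$ is nondecreasing in $j\le n$. Indeed, for $j\ge q$, its value at $j-1$ divided by its value at $j$ is $(1-q/j)/(1-p)\le1$. So $c$ is critical for $S_{1:n-k}$ with probability at most $\phi$, independently of the last $k$ examples. This case also has probability at most $\phi\min\{1,kp\}$.

Whatever the labels,
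$$\Delta(k)\le2\nu p\min\{1,kp\}\le\frac{N_0p}2(kp)^\alpha=\frac{N_0q^{1+\alpha}}{2n}\Big(\frac kn\Big)^\alpha\le\Big(\frac kn\Big)^\alpha .$$

**A random distribution.** Independently for each $c\ge1$, call the region *structured* with probability $1/2$, and draw $a_c$ uniformly from $\mathbb F_2^q$. Structured regions have labels $\langle a_c,v\rangle+s$. All other labels are fair coins. From here on, probabilities include this random choice of $\mathcal D$.

Let $N$ count the regions that are critical for $S$, and let $W$ count those among them that are structured. The target makes no errors on a structured critical region. On every other region its error rate is $1/2$, because the label or the bit $s$ is a fair coin. Hence
$$R(f)=\tfrac12-\tfrac p2W .$$

Given the inputs, the regions are independent. In a critical region, the labels are uniform on $\mathbb F_2^q$ whether or not the region is structured. So, given $S$ and the certificate's randomness,
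$$W\sim\mathrm{Binomial}(N,1/2).$$

**The certificate must allow for $W=0$.** Validity gives
$$\delta\ge\mathbb P(B<\tfrac12,\,W=0)=\mathbb E\big[2^{-N}\mathbf 1\{B<\tfrac12\}\big].$$
Consequently,
$$\mathbb E\big[N\,\mathbf 1\{B<\tfrac12,\,N\le N_0\}\big]\le N_02^{N_0}\delta\le N_0/32\le\nu/4 .\tag{5}$$

Given that one region is critical, the number of examples in another is $\mathrm{Binomial}(n-q,\,q/(n-q))$. Fact S3 and $q\le n/4$ give $\psi(n-q,q)\le2\psi(n,q)$. Thus $\mathbb E[N(N-1)]\le2\nu^2$, and
$$\mathbb E\big[N\,\mathbf 1\{N>N_0\}\big]\le2\nu^2/N_0\le\nu/2 .\tag{6}$$

Let $H=\{B\ge\frac12,\ N\le N_0\}$. Since $\mathbb EN=\nu$, (5) and (6) give $\mathbb E[N\mathbf 1_H]\ge\nu/4\ge N_0/32$. The average slack is therefore at least
$$\mathbb E\big[\tfrac p2W\mathbf 1_H\big]=\tfrac p4\,\mathbb E[N\mathbf 1_H]\ge N_0p/128 .$$
Using $\lfloor z\rfloor\ge z/2$ for $z\ge1$ and $N_0\ge t/5$,
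$$N_0p\ge\tfrac18(4N_0/n)^{\gamma_\infty}\ge u^{\gamma_\infty}/9 .$$
Some $\mathcal D$ therefore has slack at least $u^{\gamma_\infty}/1152$.

**The case $\alpha<1/2$.** We keep the parameters and let the regions overlap. An input consists of $M$ independent triples $(e_c,v_c,s_c)$. The bit $e_c\sim\mathrm{Bernoulli}(p)$ marks membership in region $c$, and $(v_c,s_c)$ is uniform and independent of it.

A label is a vector $y\in\mathbb F_2^M$. Its bit $y_c$ equals $\langle a_c,v_c\rangle+s_c$ if $e_c=1$ and region $c$ is structured. Otherwise it is an independent fair coin. A prediction is a pair $(c,b)$, with loss $\mathbf 1\{y_c\ne b\}$.

Criticality and $\hat a_c$ are defined from the $c$-th coordinates of the examples in region $c$. The learner predicts $(c,\langle\hat a_c,v_c\rangle+s_c)$ for the first critical region $c$ containing the input, and $(1,0)$ if there is none.

The stability bound and the conditional law of $W$ are unchanged, and $R(f)=1/2$ still holds when $W=0$. Regions are critical independently, so $\mathbb E[N(N-1)]\le\nu^2$. Thus (5) and (6) hold.

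When $N\le N_0$, each critical region is the first critical one on a set of mass at least $p(1-N_0p)\ge3p/4$. Hence $R(f)\le\frac12-\frac{3p}8W$ on $H$. We obtain three quarters of the previous bound, namely $u^{\gamma_\infty}/1536$. ∎

### B.6 Proof of Corollary 10

The upper bound follows from Theorem 5 by letting $m\to\infty$, since a certificate that knows $\mu$ can draw $U$ itself.

For the lower bound, let $\varepsilon=u^{\gamma_L}$. If $\varepsilon\le2^{-\sigma_L}$, Theorem 8 gives $\mathrm{Opt}_L\ge\varepsilon/(18\sqrt2)$.

Otherwise $Q=\varepsilon^{-1/\sigma_L}<2$, and (3) gives $\varepsilon=(uQ)^{\gamma_\infty}\le\sqrt2\,u^{\gamma_\infty}$. An $L$-coreset certificate applied to the learner of Theorem 9 is a valid certificate for that learner. Hence $\mathrm{Opt}_L\ge u^{\gamma_\infty}/1600\ge\varepsilon/2300$. ∎
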